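\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathbb{M}}

\begin{document}

\title[Spreads and matrix-valued central moments]
{Best Possible Bounds on Spreads of Matrices Related to Matrix-Valued
Central Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be an idempotent positive unital linear map, such as the map
that keeps only the diagonal of a matrix, and let $A$ be Hermitian. For
every real $p>0$ we find the least constant $K_p$, independent of $\Phi$
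and of the order of $A$, for which
$\Phi(|A-\Phi(A)|^p)\le K_p\,\mathrm{spd}(A)^pI$. For $p>2$ it exceeds the
constant known for linear functionals. Thus $K_4=4/27$ in place of $1/12$,
and $K_p\sim(2ep)^{-1/2}$ in place of $(ep)^{-1}$. We also find the best
lower bound for the spread in terms of the second and fourth moments of
$A-\Phi(A)$ under a $\Phi$-invariant functional. If $\Phi$ preserves the
trace, the classical constants are shown to remain valid for the
normalized trace of $|A-\Phi(A)|^p$.
\end{abstract}

\thanks{AMS classification 15A42, 15A45, 47A63, 60E15}
\keywords{Central moments, Spread, Positive linear maps, Conditional
expectation, Off-diagonal part, Trace}
\maketitle

\section{Introduction}

Let $\mu_k$ be the central moments of a random variable whose values lie
in an interval of length $r$. Sharma et al.\ \cite{SKSK,SKSD} have studied
the inequalities
\begin{equation}\label{old}
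|\mu_3|\le\frac{r^3}{6\sqrt3},\qquad
\mu_4\le\frac{r^4}{12},\qquad
\mu_4+3\mu_2^2\le\frac{r^4}{4},\qquad
\mu_2\mu_4\le\frac{4r^6}{243}
\end{equation}
as a source of lower bounds for the spread
$\spd(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$ of a Hermitian matrix. One
takes $r=\spd(A)$ and $\mu_k=\varphi(B^k)$, where $\varphi$ is a positive
unital linear functional and $B=A-\varphi(A)I$. For absolute moments of any
order one has, see L\'eka \cite{Lek15,Lek16},
\begin{equation}\label{bp}
\varphi(|B|^p)\le b_p\spd(A)^p,\qquad
b_p=\max_{0\le s\le1}\bigl(s(1-s)^p+(1-s)s^p\bigr).
\end{equation}
Two-point distributions attain all these constants. We ask how far the
bounds extend when the scalar mean $\varphi(A)$ is replaced by a matrix.

For the variance nothing is lost. Bhatia and Davis \cite{BD} proved that
\begin{equation}\label{bd}
\Phi(A^2)-\Phi(A)^2\le\tfrac14\spd(A)^2I
\end{equation}
for every positive unital linear map $\Phi$. For bounds on spreads obtained
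from such maps see \cite{BS,VK}. L\'eka \cite[Theorem 3]{Lek16} showed that
every square matrix satisfies
\begin{equation}\label{leka}
\varphi\bigl(|A-\varphi(A)I|^4\bigr)\le\tfrac43\,\Delta(A)^4,\qquad
\Delta(A)=\min_{\lambda\in\mathbb C}\|A-\lambda I\|,
\end{equation}
and asked whether it too has a version for maps \cite[Remark 2.5]{Lek16}.
For Hermitian $A$, \eqref{leka} is the second inequality in \eqref{old}.

Some condition on the map is necessary. If $\Phi(X)=\diag(x_{22},x_{11})$
and $A=\diag(1,0)$, then $|A-\Phi(A)|=I$, and only the trivial bound
survives. We require that the first central moment $\Phi(A-\Phi(A))$ vanish
for all $A$, that is, $\Phi\circ\Phi=\Phi$. A positive unital linear map on
the algebra $\M(n)$ of $n\times n$ complex matrices with this property is
called a \emph{positive projection}. Examples are $X\mapsto\varphi(X)I$,
pinchings, all other conditional expectations, and $X\mapsto(X+X^T)/2$. For
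the \emph{diagonal map} $X\mapsto\diag(x_{11},\dots,x_{nn})$, the matrix
$A-\Phi(A)$ is the off-diagonal part of $A$, whose norms were studied by
Bhatia, Choi and Davis \cite{BCD}.

We prove that every positive projection and every Hermitian $A$ satisfy
\begin{equation}\label{main}
\Phi\bigl(|A-\Phi(A)|^p\bigr)\le K_p\spd(A)^pI,
\end{equation}
where
\begin{equation}\label{Kp}
K_p=\begin{cases}
2^{-p}, & 0<p\le2,\\[4pt]
\dfrac{2}{p+2}\left(\dfrac{p}{p+2}\right)^{p/2}, & 2\le p\le4,\\[12pt]
\displaystyle\max_{0\le\lambda\le1}
\left(\frac{1-\lambda}{1-\lambda+\lambda^2}\right)^{p}
\frac{\lambda+\lambda^p}{1+\lambda}, & p\ge4.
\end{cases}
\end{equation}
Each $K_p$ is attained with $n=5$, and no smaller constant works for the
diagonal map in all dimensions. For classical random variables,
conditioning does not change the constant in \eqref{bp}, since one can
apply it to each conditional distribution; compare \cite{SS}. For matrices
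the constant increases for every $p>2$, and $K_p/b_p$ is unbounded.

We shall use the inequalities of Kadison and Choi, see
\cite[Chapter 2]{Bha},
\begin{equation}\label{kc}
\Phi(Y)^2\le\Phi(Y^2)\qquad\text{and}\qquad(W^*GW)^{-1}\le W^*G^{-1}W.
\end{equation}
Here $\Phi$ is positive and unital, $Y$ is Hermitian, $G$ is positive
definite and $W$ is an isometry.

\bigskip\noindent
We begin with an inequality for block matrices (Theorem \ref{t:block}). It
gives the exact upper bound for $\mu_4$ in terms of $\mu_2$ and the
analogues of \eqref{old} (Corollaries \ref{c:four}--\ref{c:joint}). It also
reduces certain rational functions to two-point distributions (Theorems
\ref{t:mix}--\ref{t:global}), and from these we obtain the moments of all
orders (Theorem \ref{t:all}). The results are transferred to positive
projections (Theorem \ref{t:adm}). This yields \eqref{main} and the best
bounds for the spread (Theorems \ref{t:main}--\ref{t:kurt}), and the sharp
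form of \eqref{leka} for $2$-positive projections (Corollary \ref{c:leka}).
Finally, the constants $b_p$ are recovered for the trace when $\Phi$ is
trace preserving (Theorem \ref{t:trace}).

\section{Main Results}

\noindent
We first work with the distributions that arise when the spread is $1$. Let
$H=H_0\oplus H_1$ be a finite dimensional real Hilbert space. Consider
symmetric operators
\begin{equation}\label{blocks}
A=\begin{bmatrix}D_0&X^*\\X&A_1\end{bmatrix},\quad
D=\begin{bmatrix}D_0&0\\0&D_1\end{bmatrix},\quad
B=A-D=\begin{bmatrix}0&X^*\\X&T\end{bmatrix}
\end{equation}
with $0\le A\le I$ and $0\le D\le I$. A unit vector $v\in H_0$ defines a
probability distribution $\mu$ by $\int f\,d\mu=\langle f(B)v,v\rangle$. We
call such a distribution \emph{admissible} and write
$\mu_k=\int y^k\,d\mu(y)$. It has mean zero and is supported in $[-1,1]$.
Its reflection in the origin is admissible, as one sees from the pair
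$I-A$, $I-D$.

Two families will give the cases of equality. For real $x$ and $w\ge0$, let
$\pi(x,w)$ be the distribution of
$\left[\begin{smallmatrix}0&\sqrt w\\ \sqrt w&x\end{smallmatrix}\right]$ at
the first coordinate vector. It has at most two atoms, and
\begin{equation}\label{pimom}
\mu_1=0,\qquad\mu_2=w,\qquad\mu_3=xw,\qquad\mu_4=w^2+x^2w.
\end{equation}
The matrices
\begin{equation}\label{ex2}
A=\begin{bmatrix}1-t&\sqrt{t(1-t)}\\ \sqrt{t(1-t)}&t\end{bmatrix},\qquad
D=\diag(1-t,\,t-x)
\end{equation}
show that $\pi(x,t(1-t))$ is admissible for $0\le x\le t\le1$. We put
$\pi_t=\pi(t,t(1-t))$. Next, for $0\le t\le1$ and $2u^2=t(1-t)$, let
\begin{equation}\label{ex3}
A=\begin{bmatrix}\frac12&u&u\\u&t&0\\u&0&1-t\end{bmatrix},\qquad
D=\diag\left(\tfrac12,0,1\right).
\end{equation}
The eigenvalues of $A$ are $0,\frac12,1$ and those of $A-D$ are
$0,\pm\sqrt t$. At the first coordinate vector the variance is $t(1-t)$.
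So the distribution $\sigma_t$ with mass $t$ at $0$ and mass $(1-t)/2$ at
each of $\pm\sqrt t$ is admissible.

\begin{theorem}\label{t:block}
For operators as in \eqref{blocks} and $\frac12\le t\le1$, we have
\begin{equation}\label{key}
2t\,XX^*+(2t-1)T^2\le t^2I.
\end{equation}
\end{theorem}

\begin{proof}
Put $U=A_1-\frac12I$, $V=D_1-\frac12I$ and $s=2t-1$. Then $T=U-V$ and
$V^2\le\frac14I$. The lower right block of $A^2\le A$ gives
$XX^*\le\frac14I-U^2$. Therefore
\begin{align*}
t^2I-2t\,XX^*-sT^2
&\ge\tfrac14s(1+s)I+(1+s)U^2-s(U-V)^2\\
&=(U+sV)^2+s(1+s)\left(\tfrac14I-V^2\right)\ge0.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{c:four}
An admissible distribution has $\mu_2\le\frac14$. If we write
$\mu_2=t(1-t)$ with $\frac12\le t\le1$, then
\begin{equation}\label{mu4}
\mu_4\le t\mu_2=t^2(1-t).
\end{equation}
\end{corollary}

\begin{proof}
We may assume $\mu_2>0$. We have $\mu_2=\|Xv\|^2\le\|X^*Xv\|$ and
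$\mu_4=\|X^*Xv\|^2+\|TXv\|^2$. Evaluating \eqref{key}, with parameter
$\tau$, at the vector $Xv$ gives
\[
(2\tau-1)\mu_4+\mu_2^2\le\tau^2\mu_2\qquad
\left(\tfrac12\le\tau\le1\right).
\]
The choice $\tau=\frac12$ shows that $\mu_2\le\frac14$. If
$\mu_4/\mu_2\le\frac12$, then \eqref{mu4} is clear. Otherwise take
$\tau=\mu_4/\mu_2\le1$. This gives $t(1-t)\le\tau(1-\tau)$, and hence
$\tau\le t$.
\end{proof}

\begin{corollary}\label{c:joint}
An admissible distribution satisfies
\begin{equation}\label{joint}
\mu_4+3\mu_2^2\le\frac{471+133\sqrt{57}}{4608}=0.3201\ldots,\qquad
\mu_2\mu_4\le\frac{108}{3125},\qquad
\mu_2\mu_4-\mu_2^3\le\frac{16}{729}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{mu4} the three expressions are at most $t^2(1-t)(4-3t)$,
$t^3(1-t)^2$ and $t^4(1-t)^2$. These are largest on $[\frac12,1]$ at
$t=(21-\sqrt{57})/24$, $t=\frac35$ and $t=\frac23$, respectively.
\end{proof}

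\noindent
By \eqref{pimom}, equality holds in \eqref{mu4} for $\pi_t$. So all three
constants in \eqref{joint} are attained. The corresponding constants in
\cite{SKSD} are $\frac14$, $\frac4{243}$ and $\frac1{108}$.

We turn to higher moments. For $\frac12<t<1$ put
\[
c=\frac{t}{\sqrt{2t-1}}>1,\qquad
w_t(x)=\frac{2t-1}{2t}\,(c^2-x^2),
\]
so that \eqref{key} reads $XX^*\le w_t(T)$. Note that
\begin{equation}\label{tangent}
w_t(t)=t(1-t)\qquad\text{and}\qquad w_t'(t)=1-2t.
\end{equation}

\begin{theorem}\label{t:mix}
Let $\frac12<t<1$, $z>c$ and
\[
f(y)=q(y)+\frac{\gamma_1}{z-y}+\frac{\gamma_2}{z+y},
\]
where $q$ is a real polynomial of degree at most two and
$\gamma_1,\gamma_2\ge0$. Then every admissible $\mu$ satisfies
\begin{equation}\label{mix}
\int f\,d\mu\le\max_{|x|\le c}\int f\,d\pi\bigl(x,w_t(x)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $\|T\|\le1<c$, the operator $w_t(T)$ is positive definite. By Theorem
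\ref{t:block}, $C=w_t(T)^{-1/2}X$ is a contraction. Define an isometry
$W:H_0\to H_1\oplus H_0$ and an operator $S$ on $H_1\oplus H_0$ by
\[
W=\begin{bmatrix}C\\(I-C^*C)^{1/2}\end{bmatrix},\qquad S=T\oplus cI.
\]
As $w_t(c)=0$, every real function $g$ on $[-c,c]$ satisfies
\begin{equation}\label{dil}
X^*g(T)X=W^*w_t(S)g(S)W.
\end{equation}
Let $\nu$ be the distribution of $S$ at the unit vector $Wv$. It is
supported in $[-c,c]$, and \eqref{dil} with $g=1$ gives
$\mu_2=\int w_t\,d\nu$.

Put $h(x)=w_t(x)/(z-x)$. On $[-c,c]$ we have
$0\le h(x)\le\frac{2t-1}{2t}(c+x)<z$, so $zI-h(S)$ is positive definite. By
the Schur complement formula, \eqref{dil} and \eqref{kc}, the compression
of $(zI-B)^{-1}$ to $H_0$ is
\[
\bigl(zI-X^*(zI-T)^{-1}X\bigr)^{-1}
=\bigl(W^*(zI-h(S))W\bigr)^{-1}\le W^*(zI-h(S))^{-1}W.
\]
The Schur complement formula for a $2\times2$ matrix gives
\begin{equation}\label{res}
\int\frac{d\pi(x,w)(y)}{z-y}=\left(z-\frac{w}{z-x}\right)^{-1}.
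\end{equation}
Thus the integral of $1/(z-y)$ against $\mu$ is at most its integral
against the mixture $\int\pi(x,w_t(x))\,d\nu(x)$. The same argument, with
$h(-x)$ for $h(x)$, applies to $1/(z+y)$. The mixture has the same mean and
variance as $\mu$, so $q$ has the same integral against both. This proves
\eqref{mix}.
\end{proof}

\noindent
For $0<t<1$ denote the atoms of $\pi_t$ by $a$ and $-b$. Then
\begin{equation}\label{ab}
a>b>0,\qquad a-b=t,\qquad ab=t(1-t).
\end{equation}
If $t>\frac12$, then $a^2=ta+ab>t^2+ab>2ab$, and so
\begin{equation}\label{a2b}
a>2b.
\end{equation}
For the functions in the next theorem, a stationary point within the family
$\pi_t$ is a maximum over all admissible distributions.

\begin{theorem}\label{t:global}
Let $\frac12<t<1$, $z>a$ and $\gamma>0$. Let $\alpha,\beta$ be real, and
let $f$ be one of the functions
\[
\mathrm{(i)}\ \ \alpha-\beta y+\frac{\gamma}{z-y},\qquad\qquad
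\mathrm{(ii)}\ \ \alpha-\beta y^2+\frac{\gamma}{z^2-y^2}
\ \ \text{with }\beta\ge0.
\]
Suppose that the derivative of $\tau\mapsto\int f\,d\pi_\tau$ vanishes at
$\tau=t$. Then $z>c$, and $\int f\,d\mu\le\int f\,d\pi_t$ for every
admissible $\mu$.
\end{theorem}

\begin{proof}
Let $F(x)=\int f\,d\pi(x,w_t(x))$, which is smooth near $x=t$. By
\eqref{tangent}, the curves $(x,w_t(x))$ and $(\tau,\tau(1-\tau))$ have the
same point and the same tangent vector at $t$. Hence
$F(t)=\int f\,d\pi_t$ and $F'(t)=0$. In view of Theorem \ref{t:mix}, it
suffices to show that $z>c$ and that $F(x)\le F(t)$ for $|x|\le c$.

In case (i), \eqref{res} gives $F=\alpha+\gamma/(z-h)$, where
$h(x)=w_t(x)/(z-x)$. The equation $h'(t)=0$ and \eqref{tangent} yield
$z=t^2/(2t-1)=c^2>c$. The concave function $w_t$ lies below its tangent
line at $t$, which is $(2t-1)(z-x)$. So $h(x)\le2t-1=h(t)$ for $|x|\le c$,
and $F(x)\le F(t)$.

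In case (ii), put
\[
Z=z^2,\qquad\delta=Z-c^2,\qquad\kappa=\frac1{2t-1}>1,
\]
and use $w=w_t(x)$ as the variable. Then $x^2=c^2-(1+\kappa)w$. Combining
\eqref{res} at $z$ and at $-z$, we obtain
\[
\int\frac{d\pi(x,w)(y)}{Z-y^2}
=\frac{Z-w-x^2}{(Z-w)^2-x^2Z}=\frac{\delta+\kappa w}{Q(w)},
\]
where $Q(w)=w^2+(\kappa-1)Zw+Z\delta$. At $w_0=w_t(t)=ab$ we have
$Q(w_0)=(Z-a^2)(Z-b^2)>0$. Now
$F=\alpha-\beta w+\gamma(\delta+\kappa w)/Q(w)$, and differentiation gives
\begin{equation}\label{dF}
Q(w)^2\,\frac{dF}{dw}
=\gamma\bigl(\delta(Z-2w)-\kappa w^2\bigr)-\beta Q(w)^2.
\end{equation}
This vanishes at $w_0$, because $F'(t)=0$ and $w_t'(t)\ne0$. As
$\beta\ge0$, it follows that $\delta(Z-2w_0)>0$. But $Z>a^2>2w_0$ by
\eqref{a2b}. Hence $\delta>0$, that is, $z>c$.

Consequently $Q$ is positive and increasing on $[0,\infty)$, and the right
hand side of \eqref{dF} is strictly decreasing there. So $F$, as a function
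of $w\ge0$, is largest at $w_0$.
\end{proof}

\noindent
It remains to majorize powers by such functions. Majorants that touch at
the atoms of an extremal distribution are a standard device in moment
problems, see \cite{KS}. We need the following ones.

\begin{lemma}\label{l:maj}
Suppose that either
\begin{enumerate}
\item[(a)] $k>2$ is real, $J=[0,\infty)$ and $0<y_1<y_2$; or
\item[(b)] $k\ge3$ is an odd integer, $J=\mathbb R$, $y_1<0$ and
$y_2>2|y_1|$.
\end{enumerate}
Then there are $z>y_2$, $\gamma>0$ and real $\alpha,\beta$ such that
\begin{equation}\label{maj}
y^k\le\alpha-\beta y+\frac{\gamma}{z-y}\qquad(y\in J,\ y<z),
\end{equation}
with equality at $y_1$ and $y_2$. In case {\rm(a)} we also have $\beta>0$.
\end{lemma}

\begin{proof}
Let $g(y)=y^k$. The divided difference $g[y_1,y_1,y_2,y_2]$ is positive,
since $g'''>0$ on $[y_1,y_2]$ except possibly at $0$. Also
$g[y_1,y_1,y_2]>0$. In case (a) this follows from convexity. In case (b),
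with $s=y_2/|y_1|>2$,
\[
(y_2-y_1)^2g[y_1,y_1,y_2]=|y_1|^k\bigl(s^k+1-k(s+1)\bigr)
>|y_1|^k(2^k+1-3k)\ge0.
\]
Define
\[
z=y_2+\frac{g[y_1,y_1,y_2]}{g[y_1,y_1,y_2,y_2]}.
\]
By Leibniz's rule the divided difference of $(z-y)g(y)$ at
$y_1,y_1,y_2,y_2$ is zero. So its Hermite interpolant $q$ at these nodes
has degree at most two. The function $\psi(y)=q(y)-(z-y)y^k$ and its
derivative vanish at $y_1$ and $y_2$. By Rolle's theorem, $\psi''$ has
zeros $\eta_1<\eta_2$ in $(y_1,y_2)$. In the interior of $J$,
\[
\psi'''(y)=k(k-1)\,y^{k-3}\bigl((k+1)y-(k-2)z\bigr),
\]
so the continuous function $\psi''$ is first strictly decreasing and then
strictly increasing on $J$. Hence $\psi''<0$ on $(\eta_1,\eta_2)$ and
$\psi''>0$ on $J\setminus[\eta_1,\eta_2]$.

On each of the two outer intervals $\psi$ is strictly convex and has a
double zero. So $\psi\ge0$ on their closures, and $q(z)=\psi(z)>0$. By
concavity, $\psi\ge0$ on $[\eta_1,\eta_2]$ as well. Division by $z-y$ gives
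\eqref{maj}, with $\gamma=q(z)$ and with $\beta$ the coefficient of $y^2$
in $q$. In case (a), $2\beta=\psi''(0)>0$.
\end{proof}

\noindent
Recall the constants $K_p$ from \eqref{Kp}. For odd integers $p\ge3$ put
\[
L_p=\max_{0\le\lambda\le1}
\left(\frac{1-\lambda}{1-\lambda+\lambda^2}\right)^{p}
\frac{\lambda-\lambda^p}{1+\lambda}.
\]

\begin{theorem}\label{t:all}
Every admissible distribution satisfies
\begin{equation}\label{allp}
\int|y|^p\,d\mu\le K_p\quad(p>0)\qquad\text{and}\qquad
|\mu_p|\le L_p\quad(p=3,5,7,\dots).
\end{equation}
The first bound is attained by $\pi(0,\frac14)$ for $p\le2$, by
$\sigma_{p/(p+2)}$ for $2\le p\le4$, and by some $\pi_t$ for $p\ge4$. The
second is attained by some $\pi_t$.
\end{theorem}

\begin{proof}
For $p\le2$ we have $\int|y|^pd\mu\le\mu_2^{p/2}\le2^{-p}$, with equality
for $\pi(0,\frac14)$. For $2\le p\le4$, H\"older's inequality and Corollary
\ref{c:four} give
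\[
\int|y|^p\,d\mu\le\mu_2^{2-p/2}\mu_4^{p/2-1}\le t^{p/2}(1-t)
=\int|y|^p\,d\sigma_t.
\]
The right hand side is largest at $t=p/(p+2)$, where it equals $K_p$.

For the remaining cases, consider the moments of $\pi_t$ for $p>2$. Put
$\lambda=b/a=e^{-2\theta}$. By \eqref{ab},
\[
a=\frac{1-\lambda}{1-\lambda+\lambda^2},\qquad
\frac{t}{1-t}=4\sinh^2\theta,
\]
and the atom $a$ has mass $\lambda/(1+\lambda)$. So $d\theta/dt>0$, the
ratio $\lambda$ runs through $(0,1)$ as $t$ does, and
\begin{equation}\label{pip}
\int|y|^p\,d\pi_t=a^p\,\frac{\lambda+\lambda^p}{1+\lambda}
=\bigl(t(1-t)\bigr)^{p/2}\,\frac{\cosh((p-1)\theta)}{\cosh\theta}.
\end{equation}
For odd $p$, the moment $\int y^pd\pi_t$ is given by \eqref{pip} with
$\lambda-\lambda^p$ and $\sinh((p-1)\theta)$ in the numerators. Both
moments are continuous on $[0,1]$, vanish at $t=0$ and $t=1$, and have
positive derivative on $(0,\frac12]$. So each attains its maximum at a
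point of $(\frac12,1)$. These maxima are $K_p$, when $p\ge4$, and $L_p$.
For $p=4$ the moment is $t^2(1-t)$, so the two formulas for $K_4$ agree.

Let $p>4$, and let $t$ maximize \eqref{pip}. Apply Lemma \ref{l:maj}(a)
with $k=p/2$, $y_1=b^2$, $y_2=a^2$, and substitute $y^2$ for the variable.
We get a function $f$ of type (ii) in Theorem \ref{t:global}, with poles at
$\pm z$ for some $z>a$, such that $|y|^p\le f(y)$ for $|y|<z$. Equality
holds at $a$ and $-b$. Thus $\tau\mapsto\int(f(y)-|y|^p)\,d\pi_\tau$ has a
local minimum at $t$, while $\tau\mapsto\int|y|^pd\pi_\tau$ has a maximum
there. Their sum $\int f\,d\pi_\tau$ is therefore stationary at $t$. By
Theorem \ref{t:global} we have $z>c>1$, so the majorant is valid on
$[-1,1]$, and
\[
\int|y|^p\,d\mu\le\int f\,d\mu\le\int f\,d\pi_t=\int|y|^p\,d\pi_t=K_p.
\]

Finally, let $p\ge3$ be odd and let $t$ maximize $\int y^pd\pi_t$. By
\eqref{a2b}, Lemma \ref{l:maj}(b) applies with $k=p$, $y_1=-b$ and $y_2=a$.
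It gives a majorant of type (i), and the same argument shows that
$\mu_p\le L_p$. Reflection gives $-\mu_p\le L_p$.
\end{proof}

\noindent
By \eqref{pimom}, $L_3=K_4=\max t^2(1-t)=\frac4{27}$.

We have $K_p>b_p$ for every $p>2$. Indeed, up to reflection, a
nondegenerate centred Bernoulli distribution is $\pi(2t-1,t(1-t))$ with
$\frac12\le t<1$. The $p$-th absolute moment of $\pi(x,w)$ is
$w^{p/2}\cosh((p-1)\theta)/\cosh\theta$, where $x=2\sqrt w\sinh\theta$. It
is strictly increasing in $x\ge0$, and $2t-1<t$.

The gap widens as $p$ grows. Since
$a=1-\lambda^2/(1-\lambda+\lambda^2)\le e^{-\lambda^2}$, we get from
\eqref{pip} that $K_p\le(2ep)^{-1/2}+(2e)^{-p/2}$ for $p\ge4$. The choice
$\lambda=(2p)^{-1/2}$ gives a matching lower bound, and so
\[
K_p\sim\frac1{\sqrt{2ep}},\qquad\text{whereas}\qquad b_p\sim\frac1{ep}
\qquad(p\to\infty).
\]

\section{Bounds for spreads of matrices}

\noindent
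In this section $\Phi$ is a positive projection on $\M(n)$ and
$B=A-\Phi(A)$. A positive unital linear functional $\varphi$ is called
\emph{invariant} if $\varphi\circ\Phi=\varphi$. For the diagonal map one
may take $\varphi(X)=x_{ii}$. For $\Phi(X)=\varphi(X)I$ we are in the
setting of \cite[Theorem 3.5]{SKSD}. The first part of the next proof
follows the argument for the Jordan module property of positive projections
in Effros and St\o rmer \cite{ES}.

\begin{theorem}\label{t:adm}
Let $A$ be Hermitian with $r=\spd(A)>0$, and let $D=\Phi(A)$. For all real
polynomials $g$,
\begin{equation}\label{module}
\Phi\bigl(g(D)Bg(D)\bigr)=0\qquad\text{and}\qquad
\Phi\bigl(g(D)B+Bg(D)\bigr)=0.
\end{equation}
If $\varphi$ is invariant, the distribution defined by
$\int f\,d\mu=\varphi(f(B/r))$ is admissible.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the real space of Hermitian matrices $E$ with
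$\Phi(E)=0$. It contains $B$. Let $E\in\mathcal K$, and let $Y$ be
Hermitian with $\Phi(Y)=Y$. By \eqref{kc}, $\Phi((Y+sE)^2)\ge Y^2$ for all
real $s$. Applying $\Phi$ once more, we get
$\Phi((Y+sE)^2)\ge\Phi(Y^2)$. The term linear in $s$ must vanish, so
$YE+EY\in\mathcal K$. This applies to $Y=D$ and to $Y=\Phi(D^2)$.

The matrix $N=\Phi(D^2)-D^2$ is positive semidefinite and $\Phi(N)=0$. As
$N^2\le\|N\|N$, also $\Phi(N^2)=0$. From $\Phi((N+sE)^2)\ge0$ we now get
$NE+EN\in\mathcal K$. Hence $D^2E+ED^2\in\mathcal K$.

Let $\mathcal L$ and $\mathcal R$ denote left and right multiplication by
$D$. We have shown that $\mathcal L+\mathcal R$ and
$\mathcal L^2+\mathcal R^2$ map $\mathcal K$ into itself. So does every
real symmetric polynomial in the commuting operators $\mathcal L$ and
$\mathcal R$. Taking $g(\mathcal L)g(\mathcal R)$ and
$g(\mathcal L)+g(\mathcal R)$ gives \eqref{module}.

For the last assertion, shift and scale $A$ so that $r=1$ and
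$0\le A\le I$. Then $0\le D\le I$. Write $\varphi(Y)=\tr\rho Y$ with
$\rho\ge0$ and $\tr\rho=1$. Regard $H=\M(n)$ as a real Hilbert space with
inner product $\operatorname{Re}\tr Y_1^*Y_2$, on which $A$ and $D$ act by
left multiplication. The unit vector $v=\rho^{1/2}$ satisfies
$\langle f(B)v,v\rangle=\varphi(f(B))$. Let $H_0$ consist of the vectors
$g(D)v$, with $g$ a real polynomial. This subspace contains $v$ and reduces
$D$. By \eqref{module} and the invariance of $\varphi$,
\[
\langle Bg(D)v,g(D)v\rangle=\varphi\bigl(g(D)Bg(D)\bigr)=0.
\]
So the compression of the symmetric operator $B$ to $H_0$ is zero, and we
have the form \eqref{blocks}.
\end{proof}

\begin{example}\label{e:real}
We realize the extremal distributions of Section 2 by positive projections.
Let $A'$ and $D'=\diag(d_1,d_2,d_3)$ be the matrices \eqref{ex3}, or the
matrices \eqref{ex2} with a zero third row and column added. Put
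$B'=A'-D'$, and let $\mu$ be its distribution at the first coordinate
vector. Note that $b'_{11}=0$.

On $\M(5)$ consider the completely positive projection
\[
\Phi_0(X)=\diag(x_{11},x_{44},x_{55},x_{44},x_{55})
\]
and the invariant functional $\varphi(X)=x_{11}$. The matrix
$A=A'\oplus\diag(d_2,d_3)$ has spread $1$, and $A-\Phi_0(A)=B'\oplus0$. So
the distribution in Theorem \ref{t:adm} is exactly $\mu$.

The diagonal map produces $\mu$ in the limit. Let
$W:\mathbb C^3\to\mathbb C\oplus\mathbb C^m\oplus\mathbb C^m$ send the
three coordinate vectors to the normalized all-ones vectors of the three
summands, and put
\[
A_m=(d_1\oplus d_2I_m\oplus d_3I_m)+WB'W^*.
\]
This matrix is unitarily equivalent to
$A'\oplus d_2I_{m-1}\oplus d_3I_{m-1}$, so its spread is $1$. The diagonal
entries of $WB'W^*$ are at most $1/m$ in modulus. Hence the off-diagonal
part $B_m$ of $A_m$ satisfies $\|B_m-WB'W^*\|\le1/m$. It follows that
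$(f(B_m))_{11}\to\int f\,d\mu$ for every polynomial $f$, and therefore for
every continuous $f$ on $[-1,1]$.
\end{example}

\noindent
Below we call a bound \emph{best possible} if it is attained for $\Phi_0$
by a matrix of positive spread, and if for the diagonal map it is
approached arbitrarily closely as $n\to\infty$. We do not determine the
best constants for the diagonal map at a fixed $n$.

\begin{theorem}\label{t:main}
Let $\Phi$ be a positive projection on $\M(n)$ and let $A$ be Hermitian.
Then
\begin{equation}\label{spd1}
\spd(A)\ge\left(\frac{\|\Phi(|B|^p)\|}{K_p}\right)^{1/p}
\qquad\text{for all real }p>0,
\end{equation}
and
\begin{equation}\label{spd2}
\spd(A)\ge\left(\frac{\|\Phi(B^p)\|}{L_p}\right)^{1/p}
\qquad\text{for }p=3,5,7,\dots.
\end{equation}
In particular,
$\spd(A)^p\ge\frac{27}{4}\|\Phi(B^p)\|$ for $p=3$ and $p=4$. All these
bounds are best possible.
\end{theorem}

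\begin{proof}
If $\spd(A)=0$, then $B=0$. Otherwise, for each unit vector
$\xi\in\mathbb C^n$ the functional $\varphi(X)=\xi^*\Phi(X)\xi$ is
invariant. Apply Theorems \ref{t:adm} and \ref{t:all}, and take the maximum
over $\xi$. The cases of equality in Theorem \ref{t:all} and Example
\ref{e:real} show that the bounds are best possible.
\end{proof}

\noindent
Inequality \eqref{spd1} is \eqref{main}. In the same way, \eqref{joint}
gives three best possible bounds with $\mu_k=\varphi(B^k)/\spd(A)^k$, for
invariant $\varphi$. The first of them is
\[
\varphi(B^4)+3\varphi(B^2)^2\le\frac{471+133\sqrt{57}}{4608}\,\spd(A)^4,
\]
which is the form that \cite[Theorem 3.5]{SKSD} takes for positive
projections. The next theorem contains all the information about the spread
that these two moments give in general.

\begin{theorem}\label{t:kurt}
Under the conditions of Theorem \ref{t:main}, let $\varphi$ be invariant
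with $\varphi(B^2)>0$, and let $\alpha_4=\varphi(B^4)/\varphi(B^2)^2$ be
the kurtosis. Then
\begin{equation}\label{kurt}
\spd(A)^2\ge\begin{cases}
4\,\varphi(B^2), & 1\le\alpha_4\le2,\\[4pt]
\dfrac{\alpha_4^2}{\alpha_4-1}\,\varphi(B^2), & \alpha_4\ge2.
\end{cases}
\end{equation}
For every prescribed value of $\varphi(B^2)>0$ and of $\alpha_4\ge1$,
equality is attained with $\Phi=\Phi_0$.
\end{theorem}

\begin{proof}
Scale so that $\spd(A)=1$. By Theorem \ref{t:adm} and Corollary
\ref{c:four}, $\varphi(B^2)=t(1-t)\le\frac14$ for some
$t\in[\frac12,1)$, and $\alpha_4\le1/(1-t)$. If $\alpha_4\ge2$, then
$t\ge1-1/\alpha_4\ge\frac12$, and therefore
$\varphi(B^2)\le(\alpha_4-1)/\alpha_4^2$. This proves \eqref{kurt}.

By \eqref{pimom}, equality holds for $\pi(x,\frac14)$ with
$0\le x\le\frac12$, whose kurtosis is $1+4x^2$, and for $\pi_t$ with
$\frac12\le t<1$, whose kurtosis is $1/(1-t)$. Now use Example \ref{e:real}
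and multiply $A$ by a scalar.
\end{proof}

\begin{example}
Let $A=uu^T\in\M(9)$ with $u=(2,1,1,\dots,1)^T$, so that $\spd(A)=12$. Let
$B$ be the off-diagonal part of $A$ and $\mu_k=(B^k)_{11}$. The first
columns of $B$ and $B^2$ are $(0,2,\dots,2)^T$ and $(32,14,\dots,14)^T$.
Hence
\[
\mu_2=32,\quad\mu_3=224,\quad\mu_4=2592,\quad
\mu_4+3\mu_2^2=5664,\quad\mu_2\mu_4=82944.
\]
For $r=12$ the right hand sides in \eqref{old} are $166.27\ldots$, $1728$,
$5184$ and $49152$. So all four inequalities fail for the diagonal map.
The $(1,1)$ entry of \eqref{bd} gives $\spd(A)\ge11.313$, while
\eqref{kurt} gives $\spd(A)\ge81/7=11.571\ldots$.
\end{example}

\noindent
We now drop the assumption that $A$ is Hermitian. As usual,
$|B|=(B^*B)^{1/2}$. Every conditional expectation satisfies the hypothesis
below.

\begin{corollary}\label{c:leka}
If the positive projection $\Phi$ is $2$-positive, then for every
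$A\in\M(n)$ and $p>0$,
\begin{equation}\label{nonherm}
\Phi\bigl(|A-\Phi(A)|^p\bigr)\le2^pK_p\,\Delta(A)^pI.
\end{equation}
This bound is best possible.
\end{corollary}

\begin{proof}
Subtracting a scalar from $A$, we may assume that $\|A\|=\Delta(A)$. The
map $\mathrm{id}_2\otimes\Phi$ is a positive projection on $\M(2n)$. Apply
\eqref{main} to it and to
$\left[\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right]$, whose spread
is $2\|A\|$. The upper left block of the result is \eqref{nonherm}. For
Hermitian $A$ we have $2\Delta(A)=\spd(A)$, so the last assertion follows
from Theorem \ref{t:main}.
\end{proof}

\noindent
Thus the constant $\frac43$ in \eqref{leka} does not persist even for the
diagonal map. For $2$-positive projections its exact replacement is
$\frac{64}{27}$. The question in \cite[Remark 2.5]{Lek16} is printed in the
weaker form $\Phi(|A-\Phi(A)|^4)^{1/4}\le\frac43\Delta(A)$. By
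\eqref{nonherm} this form is true for $2$-positive projections. It is false
for general positive unital maps, by the $2\times2$ example in Section 1.

\section{Bounds in terms of traces}

\noindent
For the diagonal map and $p>2$, a single diagonal entry of $|B|^p$ can
exceed the classical bound \eqref{bp}. We show that the average of these
entries cannot. The main step, \eqref{km} below, is a special case of the
fourth order trace inequality of Kumar and Meka \cite[Theorem 9]{KM}. We
include a short proof of that case.

\begin{theorem}\label{t:trace}
Let $\Phi$ be a trace preserving positive projection on $\M(n)$, let $A$ be
Hermitian and let $B=A-\Phi(A)$. Then, for every $p>0$,
\begin{equation}\label{tr}
\spd(A)^p\ge\frac{\tr|B|^p}{n\,b_p}\qquad\text{and}\qquad
\spd(A)^4\ge\frac4{n^2}\Bigl(n\tr B^4+3(\tr B^2)^2\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show that the right hand sides are at most $1$ when
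$0\le A\le I$. First let $p\ge3$. Both right hand sides are convex
functions of $A$, so we may assume that $A=P$ is an orthogonal projection.
Put $D=\Phi(P)$ and $f(x)=|x|^p$. We claim that
\begin{equation}\label{km}
\tr f(P-D)\le\tr Pf(I-D)+\tr(I-P)f(-D).
\end{equation}
For $0\le s\le1$ let
\[
Y_s=sP-D,\qquad g_s(x)=f(x+1-s)-f(x),\qquad
G(s)=\tr f(Y_s)+\tr Pg_s(Y_s).
\]
The two sides of \eqref{km} are $G(1)$ and $G(0)$. Let $x_i$ be the
eigenvalues of $Y_s$, and let $p_{ij}$ be the entries of $P$ in a
corresponding orthonormal basis. Then $p_{ii}=\sum_j|p_{ij}|^2$. The
divided difference formula for the derivative of a matrix function gives
\begin{align*}
G'(s)&=\sum_{i,j}|p_{ij}|^2g_s[x_i,x_j]-\tr Pg_s'(Y_s)\\
&=\sum_{i,j}|p_{ij}|^2
\left(g_s[x_i,x_j]-\frac{g_s'(x_i)+g_s'(x_j)}2\right).
\end{align*}
Since $f''$ is convex, $g_s''$ is nondecreasing and $g_s'$ is convex. By
the Hermite--Hadamard inequality every term of the last sum is nonpositive.
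This proves \eqref{km}.

Taking the trace in \eqref{module} gives $\tr Pg(D)=\tr Dg(D)$ for every
real polynomial $g$, and so for every real function $g$. If $d_i\in[0,1]$
are the eigenvalues of $D$, then \eqref{km} becomes
\[
\tr|B|^p\le\sum_{i=1}^n\bigl(d_i(1-d_i)^p+(1-d_i)d_i^p\bigr)\le n\,b_p.
\]
With $v_i=d_i(1-d_i)$, the case $p=4$ reads
$\tr B^4\le\sum(v_i-3v_i^2)$, while $\tr B^2=\sum v_i$. By the
Cauchy--Schwarz inequality,
\[
n\tr B^4+3(\tr B^2)^2\le n\sum v_i\le\frac{n^2}4.
\]

Finally, $b_3=\max_{0\le v\le1/4}v(1-2v)=\frac18$. For $0<p<3$ and any
$0\le A\le I$, the power mean inequality therefore gives
$\frac1n\tr|B|^p\le b_3^{p/3}=2^{-p}\le b_p$.
\end{proof}

\noindent
For $\Phi(X)=\frac1n(\tr X)I$, the first inequality in \eqref{tr} is
\eqref{bp} and the second is the first bound of \cite[Theorem 3.3]{SKSD}.
Orthogonal projections $A$ show that, already for this map, neither
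constant can be improved uniformly in $n$. For the diagonal map, \eqref{tr}
bounds the spread with the same constants from the off-diagonal entries
alone.

\end{document}
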